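\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Coin-Flipping by Counting Signs:\\ A Short Proof for Neuronal Assemblies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a randomly wired network turn neuronal noise into a choice with prescribed
odds? Dabagia, Mitropolsky, Papadimitriou and Vempala showed that in the NEMO
model it can: when two assemblies compete, each wins with probability close to
a Gaussian distribution function of the difference between their input
weights, for almost every wiring. We give a short, elementary proof of their
theorem. We show that the winner is, with high probability, decided by a biased
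vote among the signs of the noise. The Gaussian law then comes from fair coin
tosses, and it does not depend on the wiring because the signs do not. The
proof needs no limit theory of order statistics, gives the constants
explicitly, and shows that three recurrent rounds suffice.
\end{abstract}

\section{Introduction}

A brain that samples from what it has learned must cope with two kinds of
randomness. Its wiring is drawn once, while the noise in its neurons is fresh
on every trial. For sampling to work, the noise should pick the outcome, the
learned weights should set the odds, and accidents of wiring should affect
neither. The Conditional Coin-Flipping Theorem of Dabagia, Mitropolsky,
Papadimitriou and Vempala \cite[Theorem 1]{DMPV} establishes this for two
competing assemblies of $k$ neurons each. Their results on learning frequencies
and simulating Markov chains rest on it.

Their proof has two stages: noise gives one assembly a lead of about $\sqrt k$
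firing neurons, and recurrent firing turns the lead into a win. We keep this
plan and carry out each stage by a simpler method.

For the first stage, we reveal only the \emph{signs} of the noise
(Lemma~\ref{lemma:first}). Given the signs, the number of neurons of an
assembly that exceed a threshold near the median input has variance $o(k)$. We
can therefore choose one threshold, compute two expectations, and find the
leader by Chebyshev's inequality.

For the second stage, the obstacle is that the firing set depends on the very
synapses through which it acts next. However, the synapses entering a neuron
affect the process only through whether that neuron fires. Once all other
synapses are fixed, there are at most $2^t$ possible firing sets at time $t$,
so the dependence costs only a factor $2^t$ in the Chernoff bound
(Lemma~\ref{lemma:history}). We never need $t>3$.

\section{Background}

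\subsection{The Original Argument}

In \cite{DMPV} the first round is analyzed conditionally on the graph. The
inputs are then not identically distributed, so the authors prove a central
limit theorem for order statistics of such variables (their Lemma~7). They then
control its graph-dependent centering and variance, using a variance inequality
for Lipschitz functions, the Berry--Esseen theorem and Hoeffding's inequality
(their Lemmas~6 and~10). The sign count replaces all of this, and the statement
conditional on the graph follows from one use of Markov's inequality.

For the later rounds, \cite{DMPV} iterates an estimate for independent binomial
inputs (their Lemma~5). Our treatment of the first recurrent round, by a
threshold and the Berry--Esseen theorem, follows that lemma. After that round
the inputs are no longer independent binomials, a point that \cite{DMPV} does
not address and that Lemma~\ref{lemma:history} handles. We know of no other
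earlier proof of the theorem.

\subsection{Related Work}

\paragraph{Medians and signs.}
A sample median is asymptotically a linear function of a sum of signs. This is
the representation of Bahadur \cite{Bahadur}, whose weak form Ghosh
\cite{Ghosh} proved by a variance computation. Lemma~\ref{lemma:first} adapts
their idea. Conditioning on the signs lets us use it without introducing a
sample quantile.

\paragraph{Majority dynamics.}
The second stage resembles majority dynamics on an undirected random graph,
studied by Benjamini, Chan, O'Donnell, Tamuz and Tan \cite{BCOTT} and by
Fountoulakis, Kang and Makai \cite{FKM}. Our condition $kp^2\to\infty$
parallels their density condition, and our use of Markov's inequality in the
second round follows \cite{FKM}. Goel and Sah \cite{GS} reach much sparser
graphs by a long analysis of vertex histories.

\paragraph{Conditioning on a history.}
Fixing the trajectory of one vertex is the idea behind the dynamic cavity
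method of Kanoria and Montanari \cite{KM}. A union bound over the few possible
outputs of a data-dependent procedure is the description-length argument of
Dwork et al.\ \cite{Dwork}. Lemma~\ref{lemma:history} combines these two ideas.
We use none of the results of the works named in this section.

\section{A Model of the Brain}

We describe the part of NEMO \cite{PVMCM} that the theorem concerns.

\paragraph{Connectivity.}
An area $M$ has $n$ neurons, and a context set $I_0$ has $k$ neurons in another
area. Each possible directed synapse from $I_0\cup M$ to $M$ is present
independently with probability $p$.\footnote{We allow loops, so that every
input has $k$ terms. Forbidding them changes each mean in \eqref{eq:means} by
at most $w_R$. This is negligible, since every margin in the proof of
Lemma~\ref{lemma:lead} tends to infinity.}
This random graph is $\mathcal G$.

\paragraph{Assemblies.}
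The outcomes are disjoint sets $A,B\subseteq M$ of size $k$. We write
$U=A\cup B$ and call the neurons of $M\setminus U$ \emph{outsiders}. Synapses
from $I_0$ to $A$ have weight $w_A$, those from $I_0$ to $B$ have weight $w_B$,
and those within $A$ or within $B$ have weight $w_R$. The remaining synapses
leaving $I_0\cup U$ have weight $1$. Synapses leaving outsiders may have any
weights.

\paragraph{The dynamical system.}
When a set fires, the \emph{input} of a neuron is the total weight of its
synapses from that set. The $k$ neurons of $M$ with the largest inputs form the
\emph{cap}, which fires next; a fixed order settles ties. The cap $C_0$ arises
when $I_0$ fires once and independent $\mathcal N(\mu,\sigma^2kp)$ noise is
added to each input. For $t\ge0$, the cap $C_{t+1}$ arises when $C_t$ fires. As
in the analysis of \cite{DMPV}, there is no further noise, and weights do not
change while a sample is drawn.

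\section{Theoretical Results}

All parameters may depend on $n$ unless they are called fixed. We write w.h.p.\
for ``with probability $1-o(1)$ as $n\to\infty$'', and $\Phi$ and $\phi$ for
the standard normal distribution function and density.

\begin{theorem}[\textbf{Conditional Coin-Flipping}]\label{thm:main}
Fix $w_R>1$ and $\gamma>1$. Let $\sigma>0$, and suppose that
\begin{equation}\label{eq:regime}
  kp/\log n\to\infty,\qquad kp^2\to\infty .
\end{equation}
Suppose also that $w=\min\{w_A,w_B\}$ satisfies
\begin{equation}\label{eq:weights}
  w\ge\gamma+3\sigma\sqrt{\frac{\log n}{kp}},\qquad w\sqrt{1-p}=o(\sigma).
\end{equation}
Put $\tau=\frac{\sigma}{k}\sqrt{\pi/p}$. Then w.h.p.\ over $\mathcal G$,
uniformly in $t\ge3$,
\[
  \left|\Pr(C_t=A\mid\mathcal G)-\Phi\Big(\frac{w_A-w_B}{\tau}\Big)\right|=o(1),
  \qquad
  \left|\Pr(C_t=B\mid\mathcal G)-\Phi\Big(\frac{w_B-w_A}{\tau}\Big)\right|=o(1).
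\]
\end{theorem}

\paragraph{The assumptions.}
The statement in \cite{DMPV} asserts that there exist
$p,w_0,w_R,\sigma,\tau,t_0$ for which this conclusion holds whenever
$w_A,w_B\ge w_0$ and $t\ge t_0$. The growth conditions appear in its proof,
which uses $\sqrt{kp\log n}=o(kp)$ and $p\ge6\sqrt{(\log k)/k}$. These imply
\eqref{eq:regime}. That proof also uses $w=o(\sqrt\sigma)$, which is stronger
than the second condition in \eqref{eq:weights}.

To recover the existential statement, take
\[
  w_0=w_R=2,\qquad \sigma=(kp/\log n)^{1/4},\qquad t_0=3,
\]
and apply Theorem~\ref{thm:main} with $\gamma=3/2$. For \emph{every} $p$
satisfying \eqref{eq:regime}, this covers all $w_A,w_B\ge w_0$ whose minimum is
bounded, or merely $o(\sigma)$. If both weights are allowed to grow arbitrarily
fast with $n$, the statement is witnessed by $p=1$, where the second condition
in \eqref{eq:weights} is automatic.

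\section{Proofs}

We deduce the theorem from two facts: the signs of the noise predict which
assembly takes a lead of order $\sqrt k$ (Lemma~\ref{lemma:first}), and such a
lead wins (Lemma~\ref{lemma:lead}). Two short observations used in their
proofs, Lemmas~\ref{lemma:history} and~\ref{lemma:threshold}, close the
section.

\paragraph{Notation.}
Write the noise at neuron $i$ as $\mu+sY_i$, where $s=\sigma\sqrt{kp}$ and
$Y_i$ is standard normal. Define
\[
  \delta=\frac{w_A-w_B}{\tau},\qquad
  R_H=\frac1{\sqrt{2k}}\sum_{i\in H}\sgn Y_i\quad(H=A,B),\qquad
  V=\delta+R_A-R_B .
\]
The \emph{lead} at time $t$ is $\Delta_t=|C_t\cap A|-k/2$. Given a threshold, a
neuron is \emph{misplaced} if it is in $A$ and its input is at most the
threshold, or it is in $B$ and its input exceeds the threshold.

\paragraph{Standard inequalities.}
Besides the inequalities of Markov and Chebyshev, we use two textbook facts
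about a sum $X$ of independent random variables with values in $[0,b]$, where
$b\ge1$. If $\E X\le bkp$, the Chernoff bound \cite[Section 2.1]{JLR} gives
\begin{equation}\label{eq:chernoff}
  \Pr(|X-\E X|\ge h)\le2\exp\Big(-\frac{h^2}{3b^2kp}\Big)
  \qquad\text{for }0<h\le kp .
\end{equation}
If $X$ has standard deviation $v>0$, the Berry--Esseen theorem
\cite[Section XVI.5]{Feller} says that the distribution function of
$(X-\E X)/v$ is everywhere within $6b/v$ of $\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will show that w.h.p.\ no outsider ever fires. On that event the synapses
leaving outsiders are never used, so we may assume throughout this section that
they have weight $1$.

Say that \emph{$A$ wins} if no outsider ever fires and $C_t=A$ for all $t\ge3$,
and likewise for $B$. Fix $\epsilon>0$. Since $C_0$ is independent of the
synapses within $M$, Lemmas~\ref{lemma:lead} and~\ref{lemma:first} give
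\[
  \Pr(V\ge4\epsilon,\ A\text{ does not win})=o(1),\qquad
  \Pr(V\le-4\epsilon,\ B\text{ does not win})=o(1),
\]
the second by exchanging $A$ and $B$. Now $V-\delta$ is a normalized sum of
$2k$ independent fair signs, so its distribution function tends uniformly to
$\Phi$. Hence
\[
  \Pr(V>0)=\Phi(\delta)+o(1),\qquad
  \Pr(V<0)=\Phi(-\delta)+o(1),\qquad
  \Pr(|V|<4\epsilon)\le4\epsilon+o(1).
\]
Let $F$ be the event that neither ``$V>0$ and $A$ wins'' nor ``$V<0$ and $B$
wins'' holds. Since $\epsilon$ was arbitrary, $\Pr(F)=o(1)$. As $V$ is
independent of $\mathcal G$, for all $t\ge3$ we have
\[
  |\Pr(C_t=A\mid\mathcal G)-\Pr(V>0)|\le\Pr(F\mid\mathcal G),
\]
and the same holds for $B$ and $V<0$. By Markov's inequality,
$\Pr(F\mid\mathcal G)\le\sqrt{\Pr(F)}=o(1)$ w.h.p.
\end{proof}

\begin{lemma}\label{lemma:lead}
Fix $\epsilon>0$. Start the process from a deterministic $k$-set
$C_0\subseteq U$ with $\Delta_0\ge\epsilon\sqrt k$. Then $A$ wins w.h.p.,
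uniformly over such sets.
\end{lemma}

\begin{proof}
For a deterministic $k$-set $S\subseteq M$, let $X_i(S)$ be the input of $i$
when $S$ fires, and let $m_i(S)$ be its expectation. Put $g=w_R-1$ and
$\theta=(1+g/2)kp$. Evaluating the function $m_i$ at a cap $C_t\subseteq U$
gives
\begin{equation}\label{eq:means}
  m_i(C_t)=
  \begin{cases}
    \theta+gp\Delta_t & i\in A,\\
    \theta-gp\Delta_t & i\in B,\\
    kp & i\notin U.
  \end{cases}
\end{equation}
By Lemma~\ref{lemma:history} and a union bound, w.h.p.\
$|X_i(C_t)-m_i(C_t)|<3w_R\sqrt{kp\log n}=o(kp)$ for all $i\in M$ and $t\le3$.
On this event, for $t\le3$ and $C_t\subseteq U$:
\begin{itemize}
\item if $\Delta_t\ge0$, every neuron of $A$ beats every outsider, so
      $C_{t+1}\subseteq U$;
\item if $\Delta_t\ge k/4$, every neuron of $A$ beats every neuron outside $A$,
      so $C_{t+1}=A$.
\end{itemize}
It therefore suffices to show that w.h.p.\ $\Delta_1\ge0$ and $\Delta_2\ge k/4$.
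Then $C_3=C_4=A$, so $A$ is a fixed point of the dynamics. In both rounds we
count the neurons misplaced relative to $\theta$.

\emph{Round 1.}
Let $i\in U$, and let $v\le w_R\sqrt{kp}$ be the standard deviation of
$X_i(C_0)$. By \eqref{eq:means}, $i$ is misplaced only if its input deviates
from its mean, in one specified direction, by at least $h=g\epsilon p\sqrt k$.
If $h\ge2v$, this has probability at most $1/4$ by Chebyshev's inequality.
Otherwise, by Berry--Esseen, it has probability at most
\[
  \Phi(-h/v)+\frac{6w_R}{v}\le\frac12-\frac{\phi(2)h-6w_R}{v}.
\]
Since $h\to\infty$ by \eqref{eq:regime}, in both cases the probability is at
most $1/2-2c\sqrt p$ for large $n$, where $c\in(0,1/g]$ depends only on
$\epsilon$ and $w_R$. The inputs $X_i(C_0)$ are independent. So by Chebyshev's
inequality, with probability $1-O(1/(kp))$ each assembly has at most
$k/2-ck\sqrt p$ misplaced neurons. By Lemma~\ref{lemma:threshold},
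$\Delta_1\ge ck\sqrt p$ w.h.p.

\emph{Round 2.}
When $C_1\subseteq U$ and $\Delta_1\ge ck\sqrt p$, every misplaced neuron
satisfies
\[
  |X_i(C_1)-m_i(C_1)|\ge cgkp^{3/2}.
\]
By Lemma~\ref{lemma:history}, the unconditional expected number of $i\in U$
satisfying this inequality is at most
$8k\exp(-c^2g^2kp^2/(3w_R^2))=o(k)$. By Markov's inequality there are w.h.p.\
at most $k/4$ of them, and Lemma~\ref{lemma:threshold} gives $\Delta_2\ge k/4$.
\end{proof}

\begin{lemma}\label{lemma:first}
W.h.p.\ $C_0\subseteq U$. Moreover, for each fixed $\epsilon>0$,
\[
  \Pr\big(V\ge4\epsilon,\ \Delta_0<\epsilon\sqrt k\big)=o(1).
\]
\end{lemma}

\begin{proof}
Let $D_i\sim\mathrm{Bin}(k,p)$ count the synapses from $I_0$ to $i$. By
\eqref{eq:chernoff} and the tail bound $\Pr(|Y_i|>y)\le2\phi(y)/y$, w.h.p.\ all
$i\in M$ have $D_i=(1+o(1))kp$ and $|Y_i|\le\sqrt{2\log n}$. Each neuron of $U$
then beats each outsider by at least
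\[
  (1-o(1))wkp-(1+o(1))kp-2s\sqrt{2\log n}.
\]
This is positive by \eqref{eq:weights}, because $\gamma>1$ and $3>2\sqrt2$.
Thus $C_0\subseteq U$ w.h.p.

Fix $L$. By Chebyshev's inequality, $|R_A|,|R_B|\le L$ except with probability
at most $1/L^2$. Condition on any pattern of signs with $|R_A|,|R_B|\le L$ and
$V\ge4\epsilon$; the estimates below are uniform over these patterns. Since $L$
is arbitrary, by Lemma~\ref{lemma:threshold} it suffices to find a threshold at
which, w.h.p., each assembly has at most $k/2-\epsilon\sqrt k$ misplaced
neurons.

\emph{The threshold.}
Put $d=4\epsilon-R_A+R_B$, so that $d$ is bounded and $d\le\delta$. In
particular $w_B\le w+O(\tau)=w+o(\sigma)$, and so $w_B\sqrt{1-p}=o(\sigma)$.
Lowering $w_A$ can only add misplaced neurons, so in counting them we may take
$w_A=w_B+d\tau$.

Let $D\sim\mathrm{Bin}(k,p)$, and choose the number $\nu$ so that
$\xi=w_BD/s-\nu$ satisfies $\E\Phi(\xi)=1/2$. We have
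$\var\xi=w_B^2(1-p)/\sigma^2\to0$, and therefore
$|\Phi(\E\xi)-1/2|\le\E|\xi-\E\xi|\to0$. It follows that $\E\xi^2\to0$. Take
the threshold
\[
  \mu+s\big(\nu+x\sqrt{\pi/k}\big),\qquad\text{where }x=R_B+2\epsilon .
\]

\emph{The count.}
Let $H$ be $A$ or $B$, and let $N_H$ count its neurons above the threshold.
Since $\tau/s=\sqrt{\pi/k}\,/(kp)$, a neuron $i\in H$ is counted exactly when
$\zeta_i+Y_i>0$, where the $\zeta_i$ are independent of the noise and are
independent copies of
\[
  \zeta=\xi+\eta\sqrt{\pi/k},\qquad
  \eta=\begin{cases} dD/(kp)-x & H=A,\\ -x & H=B.\end{cases}
\]
Here $\E\eta^2=O(1)$, so $\E\zeta^2\to0$. By the mean value theorem, and since
$\phi$ is Lipschitz,
\[
  \Phi(\zeta)-\Phi(\xi)=\eta\sqrt{\pi/k}\,\big(\phi(0)+O(|\xi|+|\zeta|)\big).
\]
Taking expectations and using Cauchy--Schwarz gives
$\E\Phi(\zeta)=1/2+(\E\eta+o(1))/\sqrt{2k}$.

Given the signs, neurons are counted independently. There are
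$k/2\pm R_H\sqrt{k/2}$ neurons of sign $\pm$ in $H$, and each is counted with
probability $q_\pm=\Pr(\zeta\pm|Y|>0)$, where $Y$ is an independent standard
normal. Since $\zeta\to0$ in probability, $q_+\to1$ and $q_-\to0$, so $N_H$ has
conditional variance $o(k)$. Since $(q_++q_-)/2=\E\Phi(\zeta)$, its conditional
mean is
\[
  k\,\E\Phi(\zeta)+R_H\sqrt{k/2}\,(q_+-q_-)
  =\frac k2+\sqrt{\frac k2}\,\big(R_H+\E\eta+o(1)\big).
\]
By the choice of $d$ and $x$, the quantity $R_H+\E\eta$ equals $2\epsilon$ for
$H=A$ and $-2\epsilon$ for $H=B$. Chebyshev's inequality now gives
$N_A\ge k/2+\epsilon\sqrt k$ and $N_B\le k/2-\epsilon\sqrt k$ w.h.p., as
required.
\end{proof}

\begin{lemma}\label{lemma:history}
Start the process from a deterministic $k$-set $C_0$. For every $i\in M$,
$t\ge0$ and $0<h\le kp$,
\[
  \Pr\big(|X_i(C_t)-m_i(C_t)|\ge h\big)
  \le2^{t+1}\exp\Big(-\frac{h^2}{3w_R^2kp}\Big).
\]
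\end{lemma}

\begin{proof}
Condition on all synapses except those entering $i$. Any firing set now
determines the inputs, and hence the ranking, of the neurons other than $i$.
The next cap is then one of two sets: the top $k$ of those neurons, or their
top $k-1$ together with $i$. By induction, $C_t$ belongs to a list of at most
$2^t$ sets determined by the conditioning. The synapses entering $i$ are
independent of this list. Apply \eqref{eq:chernoff} with $b=w_R$ to $X_i(S)$
for each $S$ on the list, and add the bounds.
\end{proof}

\begin{lemma}\label{lemma:threshold}
Suppose that $C_t\subseteq U$. If, for the inputs producing $C_t$ and some
threshold, each assembly has at most $k/2-a$ misplaced neurons, then
$\Delta_t\ge a$.
\end{lemma}

\begin{proof}
Both $A\setminus C_t$ and $B\cap C_t$ have size $k/2-\Delta_t$. One of them
consists entirely of misplaced neurons. Otherwise the cap would omit a neuron
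above the threshold while containing one that is not above it.
\end{proof}

\section{Discussion}

The proof identifies the outcome as well as its law: w.h.p.\ $A$ wins exactly
when
\[
  \sum_{i\in A}\sgn Y_i-\sum_{i\in B}\sgn Y_i>\sqrt{2k}\,\frac{w_B-w_A}{\tau}.
\]
Thus two independently wired areas with the same weights and the same noise
make the same choice w.h.p.

The explicit value of $\tau$ can also be compared with the simulations of
\cite{DMPV}, which use $k=500$, $p=0.1$ and $\sigma=5$. These values give
$\tau\approx0.056$. The logistic approximation to $\Phi$ used there turns this
into a softmax rate of $1.6/\tau\approx28.5$, against the rate $26$ in those
simulations. This is only a consistency check, since the theorem is asymptotic.

The condition $kp^2\to\infty$ enters only in Lemma~\ref{lemma:lead}. The
results of \cite{GS} for majority dynamics suggest that it can be weakened at
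the price of more rounds. We have not proved this.

\end{document}
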